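# THE MODULUS OF CONVEXITY AT SADDLE POINTS: QUARTER PINCHING, INVERTIBILITY, AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive variational modulus of convexity guarantees that the attentively localized subgradient mapping of a prox-regular function on $\mathbb R^n$ has a single-valued Lipschitz local inverse. We show that negative values carry a guarantee of the same kind. Suppose the mapping is metrically regular with constant $\kappa$ and has isolated solutions; isolation is then automatic if the function is definable, or twice epi-differentiable around the reference pair. The mapping is strongly metrically regular whenever the modulus exceeds $-5/(3\kappa)$, and $5/3$ is optimal in every dimension $n\ge2$. This follows from a quarter-pinching theorem for a cross-ratio of curvatures that Moreau envelopes leave unchanged. In particular, a Lipschitz gradient mapping is locally invertible if, almost everywhere, its Jacobian has determinant of one sign and singular values in $[1,M]$ with $M<3$. Without gradient structure, the sharp bound is known to be $M<2$. In the plane we find the exact threshold for each number of inverse branches.

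**Key words.** Variational modulus of convexity, Moreau envelope, prox-regularity, strong metric regularity, coherent orientation, Brouwer degree, bounded length distortion.

**AMS subject classifications.** 49J52; 49J53; 90C31; 30C65; 55M25.

## 1. Introduction.

Let $f$ be a proper, lower semicontinuous (lsc) function on $\mathbb R^n$, and let $\bar v\in\partial f(\bar x)$. The *variational modulus of convexity* $m=\operatorname{cnv}f(\bar x\,|\,\bar v)$ is the supremum of the numbers $s$ such that
$$f(x')\ge f(x)+\langle v,x'-x\rangle+\tfrac s2\|x'-x\|^2$$
for all $x'$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$ with $f(x)$ near $f(\bar x)$ [5, 19]. Prox-regularity means that $m>-\infty$. For prox-bounded, prox-regular $f$, Adly and Rockafellar [1] determined what the Moreau envelope $e_\lambda f(y)=\inf_x\{f(x)+\frac1{2\lambda}\|x-y\|^2\}$ does to this number. For small $\lambda>0$,
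$$\operatorname{cnv}(e_\lambda f;x_\lambda)=\pi_\lambda(m),\qquad x_\lambda:=\bar x+\lambda\bar v,\qquad \pi_\lambda(t):=\frac t{1+\lambda t},\qquad\pi_\lambda(\infty):=\frac1\lambda.\tag{1.1}$$
Their law holds for either sign of $m$, and several of their examples have finite negative moduli.

Positive values have a clear meaning for stability. Let $T$ be the $f$-attentive localization of $\partial f$. If $m>0$, then $T$ is *strongly metrically regular*: the inclusion $v\in T(x)$ has a locally unique solution, Lipschitz in $v$ [5]. *Metric regularity* is weaker and allows several solution branches. If it holds with constant $\kappa$ and $m>-1/\kappa$, then in fact $m>0$ (Lemma 2.2; compare [4]). The borderline value $m=-1/\kappa$ is taken by the saddle $\frac12(x_1^2-x_2^2)$. Further down, branching does occur, as examples in [12, Example BE.4] and [13] show.

The two regularity properties are known to coincide for smooth generalized equations over polyhedral convex sets [3], and more generally over $C^2$-cone reducible ones [13]. For definable, subdifferentially continuous, prox-regular functions, Ouyang and Milzarek [15] characterize when they coincide by an Euler characteristic. Their directly verifiable sufficient condition forces the second subderivative to be positive definite, so it does not reach saddle points.

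This suggests a question about the numbers that (1.1) transmits. *How negative must the modulus of convexity be before a metrically regular subgradient mapping can branch?*

**Main contribution.** For prox-regular $f$, if $T$ is metrically regular with constant $\kappa$ and has isolated solutions, we prove that
$$\operatorname{cnv}f(\bar x\,|\,\bar v)>-\frac5{3\kappa}\quad\Longrightarrow\quad T\text{ is strongly metrically regular.}\tag{1.2}$$
This is Corollary 3.6. Isolation is automatic when $f$ is definable or twice epi-differentiable around the base pair. For every $n\ge2$, the conclusion can fail at equality.

Behind (1.2) is a quantity that smoothing does not attenuate. Let $[a,b]$ and $[c,d]$ be the smallest intervals containing the negative and the positive curvatures of $f$ at the base pair (Section 2.2), so that $a=m$. Since $\pi_\lambda$ is a Möbius map, the *pinching ratio*
$$\chi(a,b,c,d):=\frac{(b-a)(d-c)}{(c-a)(d-b)}\tag{1.3}$$
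is the same for $f$ and its envelopes. Theorem 3.5 shows that, when this ratio is below $1/4$, strong metric regularity is equivalent to coherent orientation. The constant $1/4$ is optimal. In the plane, a coherently oriented $T$ with $N$ branches has ratio at least $\cos^2(\pi/(N+1))$, and each of these values is attained (Theorem 5.1).

The closest earlier result is due to Kauranen, Luisto and Tengvall [11]. A Lipschitz mapping whose Jacobian has, almost everywhere, determinant of one sign and singular values in $[1,M]$ is a local homeomorphism if $M<2$, and this is sharp. For gradients, Theorem 3.4 raises the threshold to the sharp value $3$. In terms of (1.3), the improvement is from $1/9$ to $1/4$. Guerra and Tione [9] proved that such gradients have almost everywhere constant Morse index for every $M$, but that does not give injectivity.

As in [7, 11, 15], invertibility is deduced from a local Brouwer degree $j$. The degree bound in [11] comes from a theorem on Lipschitz maps of spheres [8, Prop. 2.9]. Our argument is different. We run three copies of the gradient flow of the envelope and deform the identity into the cyclic permutation of the copies. Pinching keeps this deformation free of nontrivial zeros, and the outcome is $j^3=j$.

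**Computational interpretation.** The Jacobians of the proximal mapping have eigenvalues $1/(1+\lambda\mu)$, where $\mu$ is a curvature. This is again a Möbius function of $\mu$. The pinching ratio can therefore be read from the limiting proximal Jacobians at one sufficiently small $\lambda$, with no recovery step.

**Organization of the paper.** Section 2 sets up the tools. Section 3 proves the identity $j^3=j$ and its consequences. Section 4 gives the extremal examples, and Section 5 counts branches in the plane. Section 6 concludes, and Appendix A proves the isolation lemma.

## 2. Second-Order Tools and Regularity Properties.

Throughout, $f$ is proper, lsc, prox-bounded, and prox-regular at $\bar x$ for $\bar v$, with the terminology of [20]. Prox-boundedness is no restriction, since one may add the indicator of a closed ball around $\bar x$.

### 2.1. The envelope chart.

Define $T$ by
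$$\operatorname{gph}T=\{(x,v)\in\operatorname{gph}\partial f:\ \|x-\bar x\|<\varepsilon,\ \|v-\bar v\|<\varepsilon,\ f(x)<f(\bar x)+\varepsilon\}.$$
If $f$ is subdifferentially continuous at the base pair, this is an ordinary localization of $\partial f$. By [1, Lemmas 3.1 and 3.2], $\varepsilon$ can be fixed so that the following holds for all small $\lambda>0$. The gradient $F_\lambda:=\nabla e_\lambda f$ exists and is Lipschitz near $x_\lambda$, and the linear map
$$\Phi_\lambda(x,v):=(x+\lambda v,v)$$
carries $\operatorname{gph}T$ near $(\bar x,\bar v)$ onto $\operatorname{gph}F_\lambda$ near $(x_\lambda,\bar v)$.

We say that $T$

- is *metrically regular with constant* $\kappa>0$ if $\operatorname{dist}(x,T^{-1}(v))\le\kappa\operatorname{dist}(v,T(x))$ for all $(x,v)$ near $(\bar x,\bar v)$;
- is *strongly metrically regular* if $T^{-1}$ has a single-valued Lipschitz localization around $(\bar v,\bar x)$;
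- *has isolated solutions* if $x$ is isolated in $T^{-1}(v)$ for all $(x,v)\in\operatorname{gph}T$ near $(\bar x,\bar v)$.

Locally, $F_\lambda^{-1}=T^{-1}+\lambda I$. Hence each property holds for $T$ if and only if it holds for $F_\lambda$, possibly with another constant.

**Lemma 2.1** (Automatic isolation). *Let $T$ be metrically regular. Suppose that $f$ is definable in an o-minimal structure, or that $f$ is twice epi-differentiable at $x$ for $v$ for all $(x,v)\in\operatorname{gph}T$ near $(\bar x,\bar v)$. Then $T$ has isolated solutions.*

This is essentially known; see [15, 21]. Appendix A gives a short proof.

### 2.2. Curvatures and the pinching ratio.

Consider the points of $\operatorname{gph}T$ at which the tangent cone is an $n$-dimensional subspace. Let $\mathcal S$ be the set of limits of these subspaces as the points tend to $(\bar x,\bar v)$. This is the attentive SC derivative of [5, 6].

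The graph of a Lipschitz map has such a tangent subspace exactly at points of differentiability. Thus $\Phi_\lambda$ takes the members of $\mathcal S$ to the graphs of the matrices in
$$\mathcal H_\lambda:=\{\lim\nabla^2e_\lambda f(y_k):\ y_k\to x_\lambda\}.$$
This is a nonempty compact set of symmetric matrices. They satisfy $H\preceq\lambda^{-1}I$, because $e_\lambda f-\frac1{2\lambda}\|\cdot\|^2$ is concave.

Write the eigenvalues of $H\in\mathcal H_\lambda$ as $\pi_\lambda(\mu_i)$ with $\mu_i\in(-1/\lambda,\infty]$. In an orthonormal eigenbasis, the corresponding $L\in\mathcal S$ is
$$L=\{(\xi,\eta):\ \eta_i=\mu_i\xi_i\text{ if }\mu_i<\infty,\quad \xi_i=0\text{ if }\mu_i=\infty\}.\tag{2.1}$$
The $\mu_i$ depend only on $L$, and we call them its *curvatures*. They have the same signs as the eigenvalues of $H$. Let $\Sigma$ be the set of all curvatures of all $L\in\mathcal S$; it is compact in $(-\infty,\infty]$. If $f$ is $C^{1,1}$, then $\Sigma$ consists of the eigenvalues of its limiting Hessians.

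Following the usage for piecewise affine maps [18], we call $T$ *coherently oriented* if $0\notin\Sigma$ and the number of negative curvatures has the same parity for all $L\in\mathcal S$. Equivalently, $\det H$ is nonzero and of one sign on $\mathcal H_\lambda$.

Suppose that $0\notin\Sigma$. If $\Sigma$ contains values of both signs, put
$$a=\min\Sigma,\qquad b=\max(\Sigma\cap(-\infty,0)),\qquad c=\min(\Sigma\cap(0,\infty]),\qquad d=\max\Sigma,$$
and define $\operatorname{pch}f(\bar x\,|\,\bar v):=\chi(a,b,c,d)$. When $d=\infty$, (1.3) is read as $(b-a)/(c-a)$, and as $0$ if also $c=\infty$. If $\Sigma$ has only one sign, set $\operatorname{pch}f(\bar x\,|\,\bar v):=0$. Invariance of cross-ratios gives
$$\chi(a,b,c,d)=\chi\big(\pi_\lambda(a),\pi_\lambda(b),\pi_\lambda(c),\pi_\lambda(d)\big).\tag{2.2}$$

**Lemma 2.2** (Curvature bounds). *One has $\min\Sigma=m$. If $T$ is metrically regular with constant $\kappa$, then $|\mu|\ge1/\kappa$ for all $\mu\in\Sigma$. If in addition $m<0$, then*
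$$\operatorname{pch}f(\bar x\,|\,\bar v)\le\frac{\kappa|m|-1}{\kappa|m|+1}.\tag{2.3}$$

*Proof.* A $C^{1,1}$ function satisfies the growth inequality at level $s$ on a ball exactly when its Hessians there are $\succeq sI$. Hence $\operatorname{cnv}(e_\lambda f;x_\lambda)=\pi_\lambda(\min\Sigma)$, and (1.1) gives $\min\Sigma=m$; see also [5].

Under metric regularity, the tangent cone at any nearby point of $\operatorname{gph}T$ contains, for each $\eta$, a pair $(\xi,\eta)$ with $\|\xi\|\le\kappa\|\eta\|$. This property passes to every $L\in\mathcal S$. Taking for $\eta$ a basis vector in (2.1) gives $|\mu_i|\ge1/\kappa$.

Finally, (2.3) is trivial if $\Sigma$ has one sign. Otherwise it follows from $\chi\le(b-a)/(c-a)$ with $a=m$, $b\le-1/\kappa$ and $c\ge1/\kappa$. ∎

### 2.3. Local index and length distortion.

Let $G$ be continuous, and let $x$ be isolated in its fiber. The *index* $\operatorname{ind}(G,x)$ is the Brouwer degree of $G-G(x)$ on a small ball about $x$. It equals $\operatorname{sign}\det DG(x)$ if $DG(x)$ exists and is nonsingular. We use the following published facts, which are elementary for $n=1$.

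**Lemma 2.3.** *Let $G:\Omega\to\mathbb R^n$ be Lipschitz on a connected open set $\Omega\subset\mathbb R^n$.*

(a) ([22], [17, Section I.4]) *If $G$ is open and has discrete fibers, then $\operatorname{ind}(G,x)$ is nonzero, with sign independent of $x$. Its absolute value is the largest number of points that a fiber has in a sufficiently small neighborhood of $x$.*

(b) ([14, Cor. 2.13, Thm. 2.16, Lemma 4.3]) *Suppose that, almost everywhere, $\det DG$ has one sign and the singular values of $DG$ are at least $\gamma>0$. Then $G$ is open, has discrete fibers, and multiplies the length of every path by at least $\gamma$. Each $x_0\in\Omega$ has a neighborhood on which*
$$\|G(x)-G(x_0)\|\ge\gamma\|x-x_0\|.$$
*If $\Omega=\mathbb R^n$ and $G$ is locally injective, then $G$ is a bi-Lipschitz homeomorphism onto $\mathbb R^n$.*

Part (b) is stated in [14] for positive determinant and singular values in $[1/L,L]$. A reflection and a scalar factor reduce our version to that one.

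## 3. Strong regularity via a cubic index identity.

### 3.1. Three copies of the gradient flow.

In this subsection, $u$ is $C^{1,1}$ on an open ball $B$ centered at $0$, with $u(0)=0$, and $F:=\nabla u$ vanishes at $0$. We assume that, for some $P,Q>1$ and all $x,y\in B$,
$$-\tfrac P2\|y-x\|^2\le u(y)-u(x)-\langle F(x),y-x\rangle\le\tfrac Q2\|y-x\|^2,\tag{3.1}$$
$$\|F(x)\|\ge\|x\|.\tag{3.2}$$
Let $\phi_t$ be the flow of $\dot x=-F(x)$. Fix $\tau>0$ and set $\theta:=\tau/(1+\tau)$. For $\sigma\in(0,1]$, define
$$p_\sigma:=I+\tfrac\sigma PF,\qquad q_\sigma:=\big(I-\tfrac\sigma QF\big)\circ\phi_{\sigma\tau},\qquad p:=p_1,\qquad q:=q_1.$$
Choose a closed ball $B'$ about $0$ so small that all these maps, and $\phi_t$ for $0\le t\le\tau$, send $B'$ into $B$.

For $\mathbf x=(x_1,x_2,x_3)\in(B')^3$, write $\mathbf p=(p(x_i))_i$ and $\mathbf q=(q(x_i))_i$. Let $C(y_1,y_2,y_3):=(y_3,y_1,y_2)$, and put $S_t:=(1-t)I+tC$.

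**Lemma 3.1** (Cyclic estimate). *For all $\mathbf x\in(B')^3$ and $t\in[0,1]$,*
$$2\langle\mathbf p,S_t\mathbf q\rangle\le\alpha\|\mathbf p\|^2+\beta\|\mathbf q\|^2,\qquad\alpha:=\frac{P(Q-\theta)}{Q(P+\theta)},\quad\beta:=\frac{Q(P-\theta)}{P(Q+\theta)}.\tag{3.3}$$
*Here $\alpha,\beta\in(0,1)$. Moreover, $\mathbf p=\mathbf q=0$ only if $\mathbf x=0$.*

*Proof.* For $x\in B'$, put $x(t)=\phi_t(x)$, $z=x(\tau)$, and
$$D:=u(x)-u(z)=\int_0^\tau\|F(x(t))\|^2\,dt.$$
By (3.2), the derivative of $\frac12\|x(t)\|^2$ is at most $\|F(x(t))\|^2$ in absolute value. Also by (3.2), some $t_0\in[0,\tau]$ has $\|x(t_0)\|^2\le D/\tau$. Integrating from $t_0$ to both endpoints gives
$$\tfrac12\|x\|^2+\tfrac12\|z\|^2\le D+D/\tau=D/\theta.$$
Define
$$u_+(x):=u(x)+\tfrac1{2P}\|F(x)\|^2,\qquad u_-(x):=u(z)-\tfrac1{2Q}\|F(z)\|^2.$$
The last estimate and the Cauchy–Schwarz inequality yield
$$\begin{aligned}2\big(u_+(x)-u_-(x)\big)&\ge\Big(\theta\|x\|^2+\tfrac1P\|F(x)\|^2\Big)+\Big(\theta\|z\|^2+\tfrac1Q\|F(z)\|^2\Big)\\&\ge\frac{P\theta}{P+\theta}\|p(x)\|^2+\frac{Q\theta}{Q+\theta}\|q(x)\|^2.\end{aligned}\tag{3.4}$$
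On the other hand, completing squares in (3.1) shows that, for $x,x'\in B'$ and $y\in B$,
$$u_+(x)-\tfrac P2\|y-p(x)\|^2\le u(y)\le u_-(x')+\tfrac Q2\|y-q(x')\|^2.\tag{3.5}$$
Taking $y=(Pp(x)+Qq(x'))/(P+Q)$, we obtain
$$2\big(u_+(x)-u_-(x')\big)\le R\,\|p(x)-q(x')\|^2,\qquad R:=\frac{PQ}{P+Q}.\tag{3.6}$$

The sum $\sum_iu_-(x_i)$ does not change when the points are permuted. Summing (3.4) and (3.6) therefore gives, for both $S=I$ and $S=C$,
$$\frac{P\theta}{P+\theta}\|\mathbf p\|^2+\frac{Q\theta}{Q+\theta}\|\mathbf q\|^2\le R\,\|\mathbf p-S\mathbf q\|^2.$$
Expanding the square gives (3.3) for $t=0,1$, and the remaining $t$ follow by linearity.

If $p(x)=q(x)=0$, then (3.6) with $x'=x$ and the first line of (3.4) force $x=0$. ∎

The next lemma adapts the familiar encoding of periodic points as fixed points on a product space; compare [2].

**Lemma 3.2** (Two index computations). *Let $j:=\operatorname{ind}(F,0)$. The maps $\mathbf x\mapsto\mathbf p-\mathbf q$ and $\mathbf x\mapsto\mathbf p-C\mathbf q$ vanish on $(B')^3$ only at $0$. Their indices there are $j^3$ and $j$, respectively.*

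*Proof.* By (3.1) and the decrease of $u$ along the flow,
$$u(p_\sigma(x))\ge u(x)+\tfrac\sigma{2P}\|F(x)\|^2,\qquad u(q_\sigma(x))\le u(x).$$
Suppose that the points $p_\sigma(x_i)$ are a permutation of the points $q_\sigma(x_i)$. Summing these inequalities gives $F(x_i)=0$, so $x_i=0$ for all $i$. Thus, for $S\in\{I,C\}$, the maps $\mathbf p_\sigma-S\mathbf q_\sigma$ vanish only at $0$, and their degree on $(B')^3$ is independent of $\sigma\in(0,1]$.

Put $K:=1/P+\tau+1/Q$. As $\sigma\downarrow0$, uniformly on $B'$,
$$p_\sigma\to I,\qquad q_\sigma\to I,\qquad\sigma^{-1}(p_\sigma-q_\sigma)\to KF.$$
For $S=I$, the limit of $\sigma^{-1}(\mathbf p_\sigma-\mathbf q_\sigma)$ is $K(F(x_1),F(x_2),F(x_3))$, which has index $j^3$.

For $S=C$, let $g_1,g_2,g_3$ be the components of $\mathbf p_\sigma-C\mathbf q_\sigma$. Replace $g_1$ by $\sigma^{-1}(g_1+g_2+g_3)$. This linear operation has positive determinant, so it preserves the degree. The resulting maps converge uniformly to
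$$\Big(K\sum_iF(x_i),\ x_2-x_1,\ x_3-x_2\Big).$$
The straight homotopy from this map to $(3KF(x_1),\,x_2-x_1,\,x_3-x_2)$ vanishes only at $0$. The latter map is $3KF\times I\times I$ composed with a linear map of determinant $1$, so its index is $j$. ∎

### 3.2. The index bound and an inverse function theorem.

**Theorem 3.3** (Index bound under quarter pinching). *Let $u$ be $C^{1,1}$ on a ball about $0\in\mathbb R^n$, with $F=\nabla u$ and $F(0)=0$. Let $a<b<0<c<d$ be finite. Assume that, on this ball, $u-\frac a2\|\cdot\|^2$ is convex, $u-\frac d2\|\cdot\|^2$ is concave, and*
$$\langle F(x)-bx,\ F(x)-cx\rangle\ge0.\tag{3.7}$$
*If $\chi(a,b,c,d)<1/4$, then $\operatorname{ind}(F,0)\in\{-1,0,1\}$.*

*Proof.* Inequality (3.7) is equivalent to
$$\big\|F(x)-\tfrac{b+c}2x\big\|\ge\tfrac{c-b}2\|x\|.$$
So $F-sI$ vanishes only at $0$ for $b<s<c$, and its index $j$ does not depend on $s$. Replace $u$ by $\frac2{c-b}\big(u-u(0)-\frac{b+c}4\|\cdot\|^2\big)$. This preserves $j$ and $\chi$, and it gives (3.1) and (3.2) with
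$$\chi=\frac{(P-1)(Q-1)}{(P+1)(Q+1)}.\tag{3.8}$$
As $\tau\to\infty$, we have $\theta\to1$ and $\alpha\beta\to\chi$. Fix $\tau$ so that $\alpha\beta<1/4$.

For $\mathbf y\in(\mathbb R^n)^3$,
$$2\langle\mathbf y,C\mathbf y\rangle=\|y_1+y_2+y_3\|^2-\|\mathbf y\|^2\ge-\|\mathbf y\|^2.$$
Consequently,
$$\|S_t\mathbf y\|^2\ge\big(1-3t(1-t)\big)\|\mathbf y\|^2\ge\tfrac14\|\mathbf y\|^2.\tag{3.9}$$
Define $\tilde S_t(\mathbf y):=\|\mathbf y\|\,S_t\mathbf y/\|S_t\mathbf y\|$, with $\tilde S_t(0):=0$. This is continuous in $(t,\mathbf y)$, and $\tilde S_0=I$, $\tilde S_1=C$. For $\rho>0$, consider
$$G_{t,\rho}(\mathbf x):=\mathbf p-\rho\,\tilde S_t(\mathbf q).$$

Suppose that $G_{t,\rho}(\mathbf x)=0$ with $\mathbf x\ne0$. Then $\|\mathbf p\|=\rho\|\mathbf q\|$, and $\mathbf q\neq0$ by Lemma 3.1. Substitution in (3.3) gives
$$2\rho\,\frac{\|S_t\mathbf q\|}{\|\mathbf q\|}\le\alpha\rho^2+\beta.\tag{3.10}$$
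We rule this out in two ranges of parameters.

- *Case $\rho=\rho_*:=\sqrt{\beta/\alpha}$ and $t\in[0,1]$.* By (3.9), inequality (3.10) would give $\rho_*\le2\beta$, that is, $4\alpha\beta\ge1$.
- *Case $t\in\{0,1\}$ and $\rho$ between $1$ and $\rho_*$.* Here (3.10) reads $\alpha\rho^2-2\rho+\beta\ge0$. This convex function is negative at $1$, since $\alpha,\beta<1$. It is negative at $\rho_*$, since $2\beta<\rho_*$. So it is negative in between.

Thus the degree of $G_{t,\rho}$ on $(B')^3$ is constant along the polygonal path
$$(t,\rho):\quad(0,1)\to(0,\rho_*)\to(1,\rho_*)\to(1,1).$$
Its endpoints are the two maps of Lemma 3.2. Hence $j^3=j$. ∎

**Theorem 3.4** (Inverse function theorem for gradients). *Let $u$ be $C^{1,1}$ on an open set $\Omega\subset\mathbb R^n$, and let $a\le b<0<c\le d$ be finite, with $\chi(a,b,c,d)<1/4$. Assume that, almost everywhere, $\det\nabla^2u$ has one sign and the eigenvalues of $\nabla^2u$ lie in $[a,b]\cup[c,d]$. Then $\nabla u$ is locally bi-Lipschitz. If $\Omega=\mathbb R^n$, it is a bi-Lipschitz homeomorphism onto $\mathbb R^n$.*

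*In particular, this applies when the determinant has one sign and the singular values lie in $[1,M]$ with $M<3$.*

*Proof.* Enlarge $[a,d]$ slightly, so that $a<b$ and $c<d$ while $\chi<1/4$. Take a point of $\Omega$. After a translation and the subtraction of a linear function, we may assume that it is $0$ and that $F=\nabla u$ vanishes there.

The convexity and concavity hypotheses of Theorem 3.3 hold on a ball about $0$. Put $s=(b+c)/2$. No eigenvalue of $\nabla^2u$ lies between $0$ and $s$, so $\det(\nabla^2u-sI)$ has one sign almost everywhere. The singular values of $\nabla^2u-sI$ are at least $(c-b)/2$. Lemma 2.3(b), applied to $F-sI$, gives (3.7) on a smaller ball.

Theorem 3.3 now yields $|\operatorname{ind}(F,0)|\le1$. By Lemma 2.3, applied to $F$ itself, $F$ is open and is injective near $0$. The length bound, applied to preimages of segments, shows that its local inverse is Lipschitz. The global assertion is the last part of Lemma 2.3(b).

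Finally, $\chi(-M,-1,1,M)=\big(\frac{M-1}{M+1}\big)^2$, which is below $1/4$ exactly when $M<3$. ∎

### 3.3. Return to prox-regular functions.

**Theorem 3.5** (Quarter pinching and strong regularity). *Under the standing assumptions of Section 2, consider the following properties:*

(a) *$T$ is strongly metrically regular;*

(b) *$T$ is metrically regular and has isolated solutions;*

(c) *$T$ is coherently oriented.*

*Then* (a) ⇒ (b) ⇒ (c). *If $0\notin\Sigma$ and $\operatorname{pch}f(\bar x\,|\,\bar v)<1/4$, all three are equivalent.*

*Proof.* The implication (a) ⇒ (b) is immediate.

Assume (b). By Lemma 2.2, $0\notin\Sigma$, so the Hessians of $e_\lambda f$ near $x_\lambda$ are nonsingular. The map $F_\lambda$ is open and has discrete fibers on a ball about $x_\lambda$. By Lemma 2.3(a), the Hessian determinants there have one sign. Passing to limits gives (c).

Now assume (c) and the pinching condition. If $\Sigma$ has only one sign, then $F_\lambda$ or $-F_\lambda$ is strongly monotone near $x_\lambda$, and (a) follows. Otherwise, by (2.2), we can choose
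$$a'<\pi_\lambda(a),\qquad\pi_\lambda(b)<b'<0<c'<\pi_\lambda(c),\qquad\pi_\lambda(d)<d'\tag{3.11}$$
with $\chi(a',b',c',d')<1/4$. Every Hessian of $e_\lambda f$ at a point sufficiently near $x_\lambda$ is close to $\mathcal H_\lambda$. These Hessians therefore have eigenvalues in $[a',b']\cup[c',d']$ and determinants of one sign. By Theorem 3.4, $F_\lambda$ has a Lipschitz local inverse. The chart $\Phi_\lambda$ then gives (a). ∎

**Corollary 3.6** (The $5/3$ threshold). *Let $T$ be metrically regular with constant $\kappa$ and have isolated solutions. If $\operatorname{cnv}f(\bar x\,|\,\bar v)>-5/(3\kappa)$, then $T$ is strongly metrically regular.*

*Proof.* By Lemma 2.2, $0\notin\Sigma$. If $m>0$, the pinching ratio is $0$. If $m<0$, then $\kappa|m|<5/3$, and (2.3) makes the ratio less than $1/4$. Apply Theorem 3.5. ∎

**Corollary 3.7** (Composite models). *Let $h$ be $C^2$ near $\bar x$, let $g$ be proper, lsc and convex, and let $\bar v\in\nabla h(\bar x)+\partial g(\bar x)$. Assume that $g$ is twice epi-differentiable at all pairs in $\operatorname{gph}\partial g$ near $(\bar x,\bar v-\nabla h(\bar x))$. If $\nabla h+\partial g$ is metrically regular at $(\bar x,\bar v)$ with constant $\kappa$, and*
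$$\lambda_{\min}(\nabla^2h(\bar x))>-\frac5{3\kappa},$$
*then it is strongly metrically regular there.*

*Proof.* The function $f=h+g$ is prox-regular and subdifferentially continuous at the base pair. It is twice epi-differentiable at nearby pairs, and its modulus is at least $\lambda_{\min}(\nabla^2h(\bar x))$ by [1, Prop. 3.9(a)]. Apply Lemma 2.1 and Corollary 3.6. ∎

*Remark 3.8 (The convex form of quarter pinching).* Let $f$ be convex and let $0<b<s<c$. Suppose that every $L\in\mathcal S$ has exactly $k$ curvatures in $[0,b]$, with all the others in $[c,\infty]$. Then $f-\frac s2\|\cdot\|^2$ has a coherently oriented subgradient mapping and pinching ratio at most $b/c$. Hence $\partial f-sI$ is strongly metrically regular at $(\bar x,\bar v-s\bar x)$ whenever $b<c/4$.

## 4. Worked-out examples: the extremal saddles.

Both families below are monkey saddles, as in [12, Example BE.4]. Their parameters are chosen to attain our bounds. Fix an integer $k\ge3$.

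### 4.1. The squared gauge of a regular polygon.

Let $\omega=\pi/k$, and let $e_i\in\mathbb R^2$ be the unit vector of argument $2i\omega$, for $i\in\mathbb Z/k\mathbb Z$. Define
$$f_k(x):=\frac{P+1}2\Big(\max_i\langle x,e_i\rangle\Big)^2-\frac P2\|x\|^2,\qquad P:=1+2\cot^2\omega.$$
The first term is convex and piecewise linear-quadratic.

**Proposition 4.1.** *The mapping $\partial f_k$ is metrically regular with constant $1$, and every $v\ne0$ has exactly $k-1$ preimages. At the base pair $(0,0)$,*
$$\Sigma=\{-P,-1,1,\infty\},\qquad\operatorname{cnv}f_k(0\,|\,0)=-P,\qquad\operatorname{pch}f_k(0\,|\,0)=\cos^2(\pi/k).$$

*Proof.* The graph of $\partial f_k$ consists of $2k$ two-dimensional convex cones, joined cyclically along rays. They are of two types.

- *Over the sector of half-angle $\omega$ about $e_i$,* we have $v=A_ix$, where $A_i=(P+1)e_ie_i^\top-PI$. The curvatures are $1$ and $-P$, and $\|A_i^{-1}\|=1$.
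- *Over the ray through the unit bisector $w_i$ of $e_i$ and $e_{i+1}$,* the vector $v$ ranges over the segment $[A_ix,A_{i+1}x]$. Since
$$\langle A_iw_i,w_i\rangle=\langle A_{i+1}w_i,w_i\rangle=(P+1)\cos^2\omega-P=-1,$$
we have $x=-\langle v,w_i\rangle w_i$. The curvatures are $-1$ and $\infty$.

This determines $\Sigma$, and with it the modulus and the ratio $(P-1)/(P+1)=\cos^2\omega$.

Follow the graph as $x$ turns counterclockwise from $e_i$ to $w_i$, and continue to the midpoint of $[A_iw_i,A_{i+1}w_i]$. The vector $v$ turns clockwise from $e_i$ to $-w_i$, in two stages, each of less than a right angle. Its total turn is therefore $\pi-\omega$. By symmetry, a full circuit turns $v$ through $2k(\pi-\omega)=2\pi(k-1)$.

Thus, away from the origin, the graph is a $(k-1)$-fold covering of the punctured $v$-plane. On each cone, $x$ is a linear function of $v$ of norm $1$. Every segment in the $v$-plane therefore lifts, from any starting point above its initial point, to a path along which $x$ travels no farther than $v$. This is metric regularity with constant $1$. ∎

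For $k=3$, the function is
$$f_3(x)=\tfrac43\Big(\max_i\langle x,e_i\rangle\Big)^2-\tfrac56\|x\|^2.$$
It has $\kappa=1$, modulus $-5/3$, pinching ratio $1/4$, and two branches. Adding $\frac12\sum_{i\ge3}x_i^2$ gives an example in every dimension $n\ge2$. So the strict inequalities in Theorem 3.5 and Corollaries 3.6 and 3.7 cannot be relaxed.

A separable sum of $\lfloor n/2\rfloor$ copies of $f_3$ has the same constants and $2^{\lfloor n/2\rfloor}$ branches. At the threshold itself, there is thus no dimension-free bound on the number of branches.

### 4.2. Piecewise quadratic saddles with Lipschitz gradient.

For $P,Q>1$, let $\chi$ be given by (3.8). Define $s\in(-1,1)$ and $\omega_\pm\in(0,\pi/2)$ by
$$s:=\frac{P-Q}{P+Q-2},\qquad\cos^2\omega_+=\frac{P+s}{P+1},\qquad\cos^2\omega_-=\frac{Q-s}{Q+1}.\tag{4.1}$$
With $\delta:=P+Q-2$, one has
$$1+s=\frac{2(P-1)}\delta,\quad1-s=\frac{2(Q-1)}\delta,\quad P+s=\frac{(P-1)(P+Q)}\delta,\quad Q-s=\frac{(Q-1)(P+Q)}\delta.$$
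Substitution gives
$$\cos(\omega_++\omega_-)=\sqrt\chi,\qquad(P+1)\sin2\omega_+=(Q+1)\sin2\omega_-.\tag{4.2}$$

**Proposition 4.2.** *Let $a<b<0<c<d$ be finite, with $\chi(a,b,c,d)=\cos^2(\pi/k)$. There is a piecewise quadratic $C^{1,1}$ function on $\mathbb R^2$ whose Hessians have eigenvalues $\{a,c\}$ or $\{b,d\}$, and whose gradient has index $1-k$ at the origin.*

*Proof.* An increasing affine map sends $(a,b,c,d)$ to $(-P,-1,1,Q)$, and sends $0$ to some $t\in(-1,1)$. By (4.2), $\omega_++\omega_-=\pi/k$. Let $\psi$ be even and $2\pi/k$-periodic, with
$$\psi(\vartheta)=\begin{cases}1-(P+1)\sin^2\vartheta,&0\le\vartheta\le\omega_+,\\-1+(Q+1)\sin^2(\pi/k-\vartheta),&\omega_+\le\vartheta\le\pi/k.\end{cases}$$
Both expressions equal $s$ at $\omega_+$, and their derivatives agree there by (4.2). In polar coordinates, $u=\frac12r^2\psi(\vartheta)$ is therefore $C^{1,1}$ and piecewise quadratic. Its Hessians have eigenvalues $\{-P,1\}$ or $\{-1,Q\}$.

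In the polar frame, $\nabla u(x)-tx$ has components $r(\psi-t,\psi'/2)$. Since $\psi$ decreases strictly from $1$ to $-1$ on $[0,\pi/k]$, this pair winds once clockwise in each period. The frame itself turns once counterclockwise around the circle, so the index is $1-k$. A positive multiple of $u-\frac t2\|\cdot\|^2$ has the required eigenvalues. ∎

The case $k=3$, extended by $\frac c2\sum_{i\ge3}x_i^2$, shows that Theorems 3.3 and 3.4 fail for every admissible quadruple with $\chi=1/4$, in every dimension $n\ge2$. In particular, they fail for $(-3,-1,1,3)$.

## 5. Counting branches in the plane.

If $T$ is coherently oriented, then $F_\lambda$ satisfies the hypotheses of Lemma 2.3(b) near $x_\lambda$. We define the *number of branches* of $T$ as $N:=|\operatorname{ind}(F_\lambda,x_\lambda)|$. By Lemma 2.3(a) and the chart, this is the largest number of solutions of $v\in T(x)$ in a sufficiently small neighborhood of the base pair.

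**Theorem 5.1** (Exact planar thresholds). *Let $n=2$, and let $T$ be coherently oriented with $N\ge2$ branches. Then*
$$\operatorname{pch}f(\bar x\,|\,\bar v)\ge\cos^2\frac\pi{N+1}.$$
*If $T$ is also metrically regular with constant $\kappa$, then*
$$\operatorname{cnv}f(\bar x\,|\,\bar v)\le-\frac1\kappa\Big(1+2\cot^2\frac\pi{N+1}\Big).$$
*Both bounds are attained for every $N\ge2$.*

*Proof.* Since $N\ge2$, the set $\Sigma$ has both signs. Choose $a',b',c',d'$ as in (3.11), now without any condition on their cross-ratio $\chi$. The reductions in the proofs of Theorems 3.4 and 3.3 give a function $u$ satisfying (3.1), (3.2) and (3.8), with $|\operatorname{ind}(F,0)|=N$. Put $k=N+1$.

*Step 1: alternating orbits.* Take a closed disc $\Delta\subset B$ about $0$. Bendixson's formula [10, Ch. VII, Thm. 9.1] states that the index is $1+(n_e-n_h)/2$, where $n_e$ and $n_h$ count the elliptic and hyperbolic sectors of the flow in $\Delta$. These sectors do not overlap. Each hyperbolic sector is bounded by two half-orbits joining $\partial\Delta$ to $0$. One is stable, tending to $0$ as $t\to\infty$, and the other is unstable, tending to $0$ as $t\to-\infty$.

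A gradient flow has no homoclinic orbit, so $n_e=0$ and the index is at most $1$. It therefore equals $-N$, and $n_h=2k$. Hence we can select $2k$ half-orbits that are alternately stable and unstable in cyclic order.

At a point $x$ of a stable half-orbit, (3.2) gives
$$u(x)=\int_0^\infty\|F(\phi_t(x))\|^2\,dt\ge\tfrac12\|x\|^2.$$
Likewise, $u(x)\le-\frac12\|x\|^2$ on an unstable one. With $s$ as in (4.1), the function $w:=u-\frac s2\|\cdot\|^2$ is positive on the former and negative on the latter. By alternation, the selected half-orbits lie in $2k$ distinct components of $\Delta\cap\{w\ne0\}$.

*Step 2: each component is wide.* Let $x$ lie on a stable half-orbit near $0$, and let $p=x+F(x)/P$. As in (3.4),
$$2u_+(x)\ge\|x\|^2+\tfrac1P\|F(x)\|^2\ge\tfrac P{P+1}\|p\|^2.$$
The set
$$E_x:=\{y:\ 2u_+(x)-P\|y-p\|^2>s\|y\|^2\}$$
is an open disc containing $x$, and it shrinks to the origin as $x\to0$. By (3.5), $w>0$ on $E_x$. So $E_x$ lies in the same component as the half-orbit.

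Also $p\ne0$, since otherwise $0\in E_x$ although $w(0)=0$. By continuity, for every small $r>0$ we can choose $x$ near $0$ on the half-orbit with
$$\|p\|=\frac{P+1}P\,r\cos\omega_+.$$
If $\|y\|=r$ and $y$ makes an angle $\vartheta$ with $p$, then
$$2u_+(x)-P\|y-p\|^2-sr^2\ge2(P+1)r^2\cos\omega_+\,(\cos\vartheta-\cos\omega_+).$$
The component therefore contains an open arc of angle $2\omega_+$ on the circle of radius $r$. The same argument for $-u$ gives an arc of angle $2\omega_-$ for each unstable half-orbit.

*Step 3: counting.* The $2k$ arcs are disjoint, so $\omega_++\omega_-\le\pi/k$. By (4.2), $\chi\ge\cos^2(\pi/k)$. Let $a',b',c',d'$ tend to their bounds in (3.11) and use (2.2). This proves the first inequality.

The second follows from the first and (2.3). The function $f_{N+1}$ of Proposition 4.1 attains both. ∎

Thus, in the plane, two, three and five branches first become possible when $\kappa\cdot\operatorname{cnv}f$ reaches $-5/3$, $-3$ and $-7$, respectively.

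## 6. Conclusion.

The size of a negative modulus of convexity controls the uniqueness of stationary points. For a metrically regular subgradient mapping with isolated solutions, branching requires $\kappa\cdot\operatorname{cnv}f\le-5/3$, in every dimension. This bound comes from a cross-ratio preserved by the attenuation law of [1]. Its threshold $1/4$ is the minimum in (3.9), reached halfway between the identity and the cyclic permutation.

Two questions are not settled here. We do not know whether isolation can be omitted from Corollary 3.6 for functions not covered by Lemma 2.1. For $n\ge3$, we have also not determined how many branches are possible once the pinching ratio reaches $1/4$.

## Appendix A. Proof of Lemma 2.1.

We first check that $F=F_\lambda$ is semidifferentiable at every $y$ near $x_\lambda$. If $f$ is definable, so is the Lipschitz map $F$, and its bounded difference quotients have one-sided limits.

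In the other case, note that $f(x)=e_\lambda f(x+\lambda v)-\frac\lambda2\|v\|^2$ on $\operatorname{gph}T$. So $f$ is continuous along this graph, and $T$ serves as an attentive localization at each nearby pair, where $f$ is again prox-regular. By [16, Thm. 6.1], twice epi-differentiability of $f$ at such a pair is equivalent to proto-differentiability of $T$ there. The linear chart transfers proto-differentiability to $F$. For a Lipschitz map, this is semidifferentiability [20, Prop. 9.50].

Fix such a point $y$, and let
$$F_0(w):=\lim_{t\downarrow0}t^{-1}\big(F(y+tw)-F(y)\big).$$
The convergence is locally uniform. Hence $F_0$ is the Lipschitz gradient of a positively $2$-homogeneous function $u_0$, and Euler's identity gives $u_0(w)=\frac12\langle F_0(w),w\rangle$.

Let $\kappa'$ be a metric regularity constant for $F$. Passing to the limit shows that, for all $w$ and $\eta$, there is $w'$ with
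$$F_0(w')=\eta,\qquad\|w'-w\|\le\kappa'\|\eta-F_0(w)\|.$$

If $y$ were not isolated in its fiber, there would be a unit vector $w$ with $F_0(w)=0$, and then $u_0(w)=0$. Take $\eta=tw$ with $t\downarrow0$. Since $F_0$ is Lipschitz and vanishes at $w$, we get $u_0(w')=O(t^2)$. Euler's identity gives instead
$$u_0(w')=\tfrac t2\langle w,w'\rangle=\tfrac t2+O(t^2),$$
a contradiction. So $F$, and hence $T$, has isolated solutions. ∎
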